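\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\nag}{n_{\mathrm{ag}}}
\newcommand{\nre}{n_{\mathrm{re}}}
\newcommand{\npr}{n_{\mathrm{prop}}}

\title{The price of misspecification in non-parametric regression\\ in metric spaces with KL loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regression with logarithmic loss when the hypotheses are Lipschitz maps from a metric space to the distributions on $K$ labels. For two labels, the agnostic problem is known to have the same minimax rate as the realizable one. We show that this fails for large alphabets, and determine by how much. In dimension $d>1$, with smoothness measured in total variation, excess risk $\eps$ takes $\Theta(K/\eps^{d+1})$ examples in the realizable case and $\Theta(K^d/(\eps^{d+1}\ln K))$ in the agnostic case. Under $\ell_p$ smoothness, a polynomial gap appears exactly when $p<d$. In that regime the optimal agnostic rate is attained by a polynomial-time algorithm, and by no proper learner. On an arbitrary totally bounded space, one packing quantity determines the agnostic sample complexity up to logarithmic factors. For continuous responses the gap moves into the exponent of the sample size, and we find both minimax rates up to constants.
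\end{abstract}

\section{Introduction}

Smoothness of a regression function can serve as an assumption about the data, or only as a benchmark to compete with. Under the logarithmic loss there is reason to expect the second use to cost more. The loss is unbounded, and misspecified data can fall exactly where a hypothesis assigns little probability.

Avital, Efremenko, Kontorovich, Toplin and Waggoner \cite{avital} studied Lipschitz binary regression with this loss on doubling metric spaces. They analyzed empirical risk minimization (ERM) over hypotheses truncated away from $0$ and $1$, and their examples call for stronger truncation in the agnostic setting than in the realizable one. Yet for binary labels on $[0,1]^d$ the two settings have the same minimax rate, $n^{-1/(d+1)}$ \cite{bfr20,bfr23}.

We show that the expected difference is real, and that it is governed by the number of labels. A realizable problem needs a sample linear in the size of the alphabet. In an agnostic problem, the size of the alphabet is raised to the dimension of the covariate space.

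\paragraph{Problem setting.}
Let $(\X,\rho)$ be a totally bounded metric space, and let $\Delta_K$ be the set of distributions on $[K]=\{1,\dots,K\}$. Throughout, $K\ge3$, $L\ge1$, $1\le p<\infty$ and $0<\eps\le1/8$. The hypothesis class is
\[
\cH=\bigl\{h:\X\to\Delta_K \;:\; \|h(x)-h(x')\|_p\le L\rho(x,x')\text{ for all }x,x'\bigr\}.
\]
The case $p=1$ is smoothness in total variation. For a distribution of $(X,Y)$ on $\X\times[K]$, the risk of a predictor is $R(h)=\E[-\ln h_Y(X)]$. A learner, possibly randomized, maps $n$ iid examples to a measurable $\hat h:\X\to\Delta_K$.

Let $\nag(\eps)$ be the least $n$ for which some learner guarantees
\[
\E R(\hat h)\le\inf_{h\in\cH}R(h)+\eps
\]
for every distribution. Define $\nre(\eps)$ in the same way for \emph{realizable} distributions, those for which the law of $Y$ given $X$ belongs to $\cH$. Define $\npr(\eps)$ as $\nag(\eps)$, but for \emph{proper} learners, which output a member of $\cH$.

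\paragraph{Our contributions.}
The main result concerns $d$-regular spaces, defined in Section~\ref{sec:tech}. They include $d$-dimensional cubes and compact manifolds. Its constants do not depend on $K$, $L$ or $\eps$.

\begin{theorem}\label{thm:main}
If $\X$ is $d$-regular, then
\[
\nre(\eps)\asymp\frac{K^{1+d-d/p}L^d}{\eps^{d+1}},
\qquad\qquad
\nag(\eps)\asymp
\begin{cases}
\nre(\eps)&\text{if }p>d,\\[1ex]
\dfrac{K^{d}L^d}{\eps^{d+1}\ln K}&\text{if }p<d.
\end{cases}
\]
If $p=d$, then $\nre(\eps)\le\nag(\eps)\lesssim\nre(\eps)(\ln K)^{2p+2}$.
\end{theorem}

It follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}. We also obtain:
\begin{itemize}
\item a polynomial-time algorithm attaining the agnostic upper bounds (Section~\ref{sec:algo});
\item a characterization for every totally bounded space (Theorems~\ref{thm:lower} and~\ref{thm:upper}). Up to logarithmic factors and a constant rescaling of $\eps$, the complexity $\nag(\eps)$ equals $M(\eps)/\eps$, where $\N$ is the packing number and
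\begin{equation}\label{eq:M}
M(\eps)=\sup_{k\in[1,K]}\;k\,\N\!\left(\frac{\eps k^{1/p}}{KL}\right);
\end{equation}
\item two limits of proper learning. When $p<d$, every proper learner loses a factor of order at least $\ln K$ (Theorem~\ref{thm:lower}). When $p=1$, truncated ERM needs $\Omega(K^dL^d/\eps^{d+1})$ examples even on realizable data, whatever truncation level is fixed (Theorem~\ref{thm:erm});
\item minimax rates for conditional densities that are Lipschitz in total variation and $\beta$-H\"older in the response (Corollary~\ref{cor:cont}). For $d>1$, the realizable rate is $n^{-1/(1+d+1/\beta)}$ and the agnostic rate is $(n\ln n)^{-1/(1+d+d/\beta)}$.
\end{itemize}
All guarantees are in expectation. We do not determine the power of $\ln K$ at $p=d$, and we prove only lower bounds for proper learners.

To see where the rates come from, take $p=L=1$. On realizable data, moving $\eps$ of probability mass changes the risk by about $\eps$, so it is enough to resolve $\X$ at scale $\eps$. But a hypothesis can double a probability of size $\eps/K$ over a distance of about $\eps/K$. If the true probability of that label is $\eps$, the doubling gains $\eps\ln2$. An agnostic learner must therefore work at scale $\eps/K$.

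The factor $1/\ln K$ has a different source. A learner that has seen the favored label nearby can multiply its probability by a power of $K$, whereas the Lipschitz competitor only doubled it. Seeing a fraction of order $1/\ln K$ of the favored labels compensates for missing the rest.

\section{Related Work}

The closest results are those of Bilodeau, Foster and Roy. In \cite{bfr20} they prove that binary Lipschitz predictors on $[0,1]^d$ have minimax regret $\Theta(n^{d/(d+1)})$, and observe that well-specified iid data are already as hard as adversarial data. In \cite{bfr23} they characterize well-specified KL rates, up to logarithms, by empirical Hellinger entropy. The realizable part of Theorem~\ref{thm:main} belongs to that line of work and serves here as the baseline. Histogram predictors for discrete labels under KL loss are studied in \cite{cond26}. Conditional densities that are smooth in total variation are studied in \cite{lnb}, in the well-specified case and under $L^1$ loss.

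Entropy bounds on log-loss regret appear in \cite{cl,bfr20,wu,jpr}. Jia, Polyanskiy and Rakhlin \cite{jpr} give upper bounds for finite alphabets and lower bounds for binary labels. General formulations of misspecified log-loss prediction are developed in \cite{fp,vf}. To our knowledge, the dependence of the agnostic Lipschitz problem on the alphabet was not known, even up to logarithmic factors.

For squared loss, Rakhlin, Sridharan and Tsybakov \cite{rst} separate the well-specified and misspecified rates of large classes. Our lower bound shares with theirs the device of hiding random labels on a support too large to memorize. Suboptimality of minimum contrast estimators on large classes goes back to \cite{bm}. Advantages of improper prediction in parametric models are shown in \cite{foster,mdv}.

Several of our tools are standard. We use mixability \cite{vovk}, progressive mixtures \cite{yb,catoni}, and exact mixing over a tree as in \cite{ctw}. Lemma~\ref{lem:code} is a tree code in the tradition of \cite{kt,cddd}. Inequality~\eqref{eq:plain} is a $K$-label form of the sup-norm covering bounds of \cite{bfr20,wu}. The step that goes beyond these is the correction analyzed in Section~\ref{sec:sharp}, which loosely resembles a cache language model \cite{cache}.

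\section{Technical Background}\label{sec:tech}

\paragraph{Packings and dimension.}
A set is \emph{$r$-separated} if its distinct points are at distance at least $r$, and $\N(r)$ is the largest size of such a subset of $\X$. An \emph{$r$-net} of $S\subseteq\X$ is a maximal $r$-separated subset of $S$. Every point of $S$ is within $r$ of it.

For $d>0$, we call $\X$ \emph{$d$-regular} if its diameter is at most $1$ and, for some $A\ge1$:
\begin{itemize}
\item[(U)] every $r$-separated subset of a closed ball of radius $r'\ge r$ has at most $A(r'/r)^d$ points;
\item[(L)] $\N(r)\ge r^{-d}/A$ for all $r>0$.
\end{itemize}
The upper bounds do not use (L), and the lower bounds do not use (U). Doubling dimension $d$, the assumption of \cite{avital}, implies (U) with $A=8^d$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $p,d,A$, and on $\beta$ where it appears.

\paragraph{Unnormalized predictions.}
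For $a>0$ and $b\in\{0,1\}$, let $\lambda(a,b)=a-b\ln a$. For $q:\X\to(0,\infty)^K$, write $|q|=\sum_yq_y$ and
\[
\tilde R(q)=\E\bigl[\,|q(X)|-1-\ln q_Y(X)\bigr]=\sum_{y=1}^K\E\,\lambda\bigl(q_y(X),\one\{Y=y\}\bigr)-1 .
\]
Since $\ln|q|\le|q|-1$, we have $R(q/|q|)\le\tilde R(q)$. This lets us learn the labels separately.

\paragraph{Two facts about $\cH$.}
The first is used to build hard instances.

\begin{lemma}\label{lem:bump}
Let $x_1,\dots,x_N$ be $r$-separated, and let $\bar h,h^1,\dots,h^N\in\Delta_K$ satisfy $\|h^i-\bar h\|_p\le Lr/2$. There is an $h\in\cH$ with $h(x_i)=h^i$ whose values all lie on the segments $[\bar h,h^i]$.
\end{lemma}
\begin{proof}
Put $\psi_i(x)=(1-2\rho(x,x_i)/r)_+$ and $h=\bar h+\sum_i\psi_i\cdot(h^i-\bar h)$. Each $\psi_i$ is $(2/r)$-Lipschitz, and at most one is nonzero at any point. If $\psi_i(x)>0$ and $\psi_j(x')>0$ with $i\ne j$, the triangle inequality gives $\psi_i(x)+\psi_j(x')\le2\rho(x,x')/r$. Hence $h$ is $L$-Lipschitz.
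\end{proof}

The second is the usual optimality condition for a convex model; see, e.g., \cite{lb}.

\begin{lemma}\label{lem:opt}
The risk has a minimizer $h$ in $\cH$, and $\E[1/h_Y(X)]\le K$.
\end{lemma}
\begin{proof}
The class is compact in the sup norm, and $R$ is lower semicontinuous by Fatou's lemma. So a minimizer exists, and its risk is at most $\ln K$. Mixing $h$ with the uniform distribution stays in $\cH$, so
\[
\E\bigl[s^{-1}\ln\bigl(1-s+s/(Kh_Y(X))\bigr)\bigr]\le0\qquad(0<s\le1/2).
\]
The integrand is at least $-2$ and tends to $1/(Kh_Y(X))-1$ as $s\to0$. Apply Fatou's lemma.
\end{proof}

\section{Regression Algorithm}\label{sec:algo}

The algorithm has three parameters: a resolution $\theta=2^{-J}\le1/K$ with $J$ an integer, a level $\ell\in\{0,\dots,J\}$, and a step size $\kappa\ge0$.

\paragraph{The forest.}
Put $r_j=2^j\theta/L$. For $\ell\le j\le J$, let $V_j$ be an $r_j$-net of $\X$. For $j<J$, the parent of $v\in V_j$ is a nearest point of $V_{j+1}$. This defines a forest on the disjoint union $V$ of the nets, with roots $V_J$. For $x\in\X$, let $v(x)$ be a nearest point of $V_\ell$. Ties are broken in a fixed order. The \emph{cell} of $v\in V_\ell$ is $\{x:v(x)=v\}$.

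\paragraph{The prior.}
Set
\[
j_*=\frac{\log_2K}{p},\qquad
\omega_j=\frac1{4(1+|j-j_*|)^2},\qquad
k_j=\min\bigl\{K,\,(2^{j+1}/\omega_j)^p\bigr\},
\]
and note that $\sum_j\omega_j\le1$. A \emph{profile} is a map $m:V\to\{0,\dots,2^J\}$. Its weight $\pi(m)$ is a product with one factor for each node. A root $v$ contributes $1/((m(v)+1)(m(v)+2))$. A node $v\in V_j$ with $j<J$, whose value minus that of its parent is $i$, contributes
\[
1-\frac{k_j}{2K}\quad\text{if }i=0,
\qquad\qquad
\frac{k_j}{4K\,|i|(|i|+1)}\quad\text{if }i\ne0 .
\]
Each factor is a probability mass function, so $\sum_m\pi(m)\le1$.

\paragraph{Algorithm 1.} The input is a sample of size $2n$.
\begin{enumerate}
\item Let $\hat\eta_y(v)$ be the relative frequency of label $y$ among those of the first $n$ examples that fall in the cell of $v$. It is $0$ if there are none.
\item For each label $y$ and profile $m$, define
\begin{equation}\label{eq:expert}
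q^m_y(x)=g+\kappa\,\frac{\hat\eta_y(v(x))}{g},
\qquad\text{where } g=\theta\bigl(m(v(x))+4\bigr).
\end{equation}
\item Draw $s$ uniformly from $\{0,\dots,n-1\}$. For each $y$, form the distribution
\[
W_y(m)\propto\pi(m)\exp\Bigl(-\sum_{i=n+1}^{n+s}\lambda\bigl(q^m_y(X_i),\one\{Y_i=y\}\bigr)\Bigr).
\]
\item Put $\hat q_y(x)=-\ln\sum_mW_y(m)e^{-q^m_y(x)}$, and output $\hat h=\hat q/|\hat q|$.
\end{enumerate}

The second term of \eqref{eq:expert} is one gradient step on the empirical log-likelihood of the cell. We call it the \emph{correction}. It raises the labels that were observed where the profile considers them unlikely.

\begin{theorem}\label{thm:algo}
Fix profiles $m_1,\dots,m_K$, and let $q=(q^{m_y}_y)_{y\in[K]}$. For every distribution,
\[
\E R(\hat h)\le\E\tilde R(q)+\frac1n\sum_{y=1}^K\ln\frac1{\pi(m_y)} .
\]
Given the forest and the cell of each example, the algorithm takes $O(n+K|V|\theta^{-2})$ real operations.
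\end{theorem}
\begin{proof}
Let $a>0$ be a random variable and $\hat a=-\ln\E e^{-a}$. We claim that $e^{-\lambda(\hat a,b)}\ge\E e^{-\lambda(a,b)}$. For $b=0$ this is an equality. For $b=1$ it is Jensen's inequality for the concave function $-z\ln z$ at $z=e^{-a}$.

Fix $y$ and condition on the first $n$ examples. Let $Z_s$ be the normalizing constant in Step~3, and let $\hat q_{y,s}$ be the resulting prediction. By the claim, its $\lambda$-loss on example $n+s+1$ is at most $\ln(Z_s/Z_{s+1})$. These bounds sum to $\ln(Z_0/Z_n)$. As $Z_0\le1$, this is at most $\ln(1/\pi(m_y))$ plus the total loss of $q_y^{m_y}$ on the last $n$ examples. Take expectations, divide by $n$, sum over $y$, and use $R(\hat h)\le\tilde R(\hat q)$.

The likelihood in Step~3 factors over the cells and depends only on the counts in each. So $W_y$ is a Markov random field on the forest, with $2^J+1$ states per node. Step~4 needs only its single-node marginals, which the sum-product algorithm computes with $O(|V|4^J)$ operations.
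\end{proof}

We will take $\theta\asymp\eps/K$. On a $d$-regular space this gives $|V|\lesssim(KL/\eps)^d$. The running time is then polynomial in the agnostic sample size of Theorem~\ref{thm:main}, with an exponent independent of $d$.

\section{Lower bound}

\begin{theorem}\label{thm:lower}
On every totally bounded metric space,
\[
\nag(\eps)\ge\frac{M(48\eps)}{64\,\eps\ln K},\qquad
\npr(\eps)\ge\frac{M(48\eps)}{320\,\eps},\qquad
\nre(\eps)\ge\frac{K}{64\,\eps}\,\N\!\left(\frac{64\,\eps K^{1/p}}{KL}\right).
\]
\end{theorem}

Under (L), the term $k=1$ of \eqref{eq:M} gives $M(48\eps)\gtrsim(KL/\eps)^d$. Together with $\nag\ge\nre$, this yields all the lower bounds in Theorem~\ref{thm:main}. It also gives $\npr(\eps)\gtrsim K^dL^d/\eps^{d+1}$.

\subsection{The agnostic and realizable cases}\label{sec:instance}

Take integers $k\ge1$ and $G\ge2$ with $kG\le K-1$. Let $X$ be uniform on $r$-separated points $x_1,\dots,x_N$, where
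\begin{equation}\label{eq:sep}
r\ge\frac{16\,\eps k^{1/p}}{k(G-1)L}.
\end{equation}
Choose $k$ disjoint blocks of $G$ labels in $[K-1]$, and put $b=4\eps/k$. For each point $x_i$ and block $a$, draw a \emph{favored} label $S_{i,a}$ uniformly from the block, independently. Given $X=x_i$, each of the $k$ favored labels has probability $b$, and label $K$ has probability $1-4\eps$. Call this conditional law $\eta^i$.

Let $\bar h$ give mass $b/G$ to every label in the blocks and mass $1-4\eps$ to label $K$. Put
\[
h^i=\bar h+\frac{\eta^i-\bar h}{G-1}.
\]
On each block, $\eta^i-\bar h$ has $\ell_1$ norm at most $2b$. Hence $\|h^i-\bar h\|_p\le2bk^{1/p}/(G-1)\le Lr/2$, and Lemma~\ref{lem:bump} gives $h^\sharp\in\cH$ with $h^\sharp(x_i)=h^i$. This hypothesis assigns $2b/G$ to each favored label. If $G=2$, then $h^i=\eta^i$ and the instance is realizable.

\begin{lemma}\label{lem:hard}
With expectations taken also over the favored labels:
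\begin{itemize}
\item[(a)] if $n\le kN/(16\eps\ln G)$, every learner has $\E[R(\hat h)-R(h^\sharp)]>\eps$;
\item[(b)] if $n\le kN/(80\eps)$, every proper learner has $\E[R(\hat h)-\inf_\cH R]>\eps$.
\end{itemize}
\end{lemma}
\begin{proof}
Call $(i,a)$ \emph{seen} if the sample contains $x_i$ with a label from block $a$. This has probability $\sigma\le nb/N$. The point and the block of an example have a law that does not depend on $S$. So, given the sample, the favored labels of unseen pairs are still uniform.

Let $(X,Y)$ be a fresh example, and let $\tilde\eta(X)$ be the law of $Y$ given $X$ and the sample. It puts $1-4\eps$ on $K$, mass $b$ on the favored label of a seen pair, and $b/G$ on each label of an unseen pair. Thus $h^\sharp_Y/\tilde\eta_Y$ equals $1$, $2/G$ and $2$ in these three cases.

(a) The predictor $\tilde\eta$ minimizes the expected log loss, so
\[
\E[R(\hat h)-R(h^\sharp)]\ge\E\ln\frac{h^\sharp_Y}{\tilde\eta_Y}=4\eps(\ln2-\sigma\ln G)\ge4\eps\left(\ln2-\tfrac14\right)>\eps .
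\]

(b) We may assume $\E R(\hat h)<\infty$. Since $(\hat h+h^\sharp)/2\in\cH$, the expected excess risk is at least $\E\ln\frac{1+h^\sharp_Y/\hat h_Y}2$. The integrand is always at least $-\ln2$. Let $U$ be the event that the fresh example does not belong to a seen pair, so $\P(U)=1-4\eps\sigma$. On $U$ we use
\[
\ln\frac{1+h^\sharp_Y/\hat h_Y}2\ge\frac12\ln\frac{h^\sharp_Y}{\hat h_Y}
\ge\frac12\left(\ln\frac{h^\sharp_Y}{\tilde\eta_Y}+1-\frac{\hat h_Y}{\tilde\eta_Y}\right).
\]
We have $\E[\hat h_Y/\tilde\eta_Y]\le1$ and $\sigma\le1/20$. The expected excess risk is therefore at least
\[
4\eps\left(\frac{(1-\sigma)\ln2-\sigma}2-\sigma\ln2\right)>\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For real $k'\in[1,K]$, take $k=\lceil k'/4\rceil\le\min\{k',(K-1)/2\}$ and $G=\lfloor(K-1)/k\rfloor\ge2$. Then $k(G+1)\ge K$, so $k(G-1)\ge K/3$. Hence $r=48\eps(k')^{1/p}/(KL)$ satisfies \eqref{eq:sep}. Lemma~\ref{lem:hard} with $N=\N(r)$, followed by a supremum over $k'$, gives the first two bounds.

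For the third, use part (a) with $G=2$, $k=\lfloor(K-1)/2\rfloor\ge K/4$ and $r=64\eps K^{1/p}/(KL)$.
\end{proof}

\subsection{Truncated ERM in the realizable case}

For $0\le\tau\le1/K$, let $\cH_\tau=\{h\in\cH:h_y\ge\tau\text{ for all }y\}$. ERM over $\cH_\tau$ is the $K$-label version of the estimator of \cite{avital}. It has to resolve the scale $\eps/(KL)$ even when the labels are independent of the covariates.

\begin{theorem}\label{thm:erm}
Let $p=1$, $K\ge51$, $\eps\le10^{-5}$, and
\[
1\le n\le\frac1{400\,\eps}\,\N\!\left(\frac{2000\,\eps}{KL}\right).
\]
For every $\tau\in[0,1/K]$ there is a realizable distribution on which every empirical risk minimizer over $\cH_\tau$ has expected excess risk greater than $\eps$.
\end{theorem}

The proof is in Appendix~\ref{app:erm}. On a $d$-regular space, this estimator thus needs a sample larger than the optimal one by a factor of order at least $K^{d-1}$.

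\section{Upper bound}

\begin{theorem}\label{thm:upper}
\leavevmode
\begin{itemize}
\item[(a)] On every totally bounded space, $\nag(\eps)\le C_p\,\eps^{-1}M(\eps/24)\ln^{2p+2}(K/\eps)$, where $C_p$ depends only on $p$.
\end{itemize}
Suppose further that $\X$ has diameter at most $1$ and satisfies {\rm(U)}.
\begin{itemize}
\item[(b)] If $p>d$, then $\nag(\eps)\lesssim K^{1+d-d/p}L^d/\eps^{d+1}$. If $p=d$, the same holds with an extra factor $(\ln K)^{2p+2}$.
\item[(c)] If $p<d$, then $\nag(\eps)\lesssim K^dL^d/(\eps^{d+1}\ln K)$.
\item[(d)] For all $p$, $\nre(\eps)\lesssim K^{1+d-d/p}L^d/\eps^{d+1}$.
\end{itemize}
\end{theorem}

Parts (a)--(c) use Algorithm 1, with $\theta$ the power of two that satisfies
\[
\frac{\eps}{24K}<\theta\le\frac{\eps}{12K}.
\]

\subsection{Covering the Lipschitz class}

Along a short edge of the forest, only a few coordinates of a hypothesis can change appreciably. The prior exploits this.

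\begin{lemma}\label{lem:code}
For every $h\in\cH$ there are profiles $m_1,\dots,m_K$ such that $g_y(v)=\theta(m_y(v)+4)$ satisfies
\begin{equation}\label{eq:sandwich}
h_y(v)+2\theta\le g_y(v)\le h_y(v)+6\theta\qquad(v\in V,\ y\in[K]),
\end{equation}
and $\sum_y\ln(1/\pi(m_y))$ is at most
\[
\Lambda_\ell:=C_p\sum_{j=\ell}^{J-1}|V_j|\min\{K,2^{pj}\}(1+|j-j_*|)^{2p+1}+2K|V_J|\ln\Bigl(3+\frac1{K\theta}\Bigr).
\]
\end{lemma}

The proof is in Appendix~\ref{app:code}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a) and (b)]
Take $\ell=0$ and $\kappa=0$. Since $h_y(x)\le h_y(v(x))+\theta$, the profiles of Lemma~\ref{lem:code} give $q_y\ge h_y$ and $|q|\le1+6K\theta$. Theorem~\ref{thm:algo} yields
\begin{equation}\label{eq:plain}
\E R(\hat h)-\inf_\cH R\le6K\theta+\Lambda_0/n .
\end{equation}
So $n\ge2\Lambda_0/\eps$ suffices.

For $k=\min\{K,2^{pj}\}$ we have $r_j\ge\theta k^{1/p}/L$, and hence $k|V_j|\le M(\eps/24)$. This includes $j=J$, where $k=K$. Since $j_*\le J=O(\ln(K/\eps))$, part (a) follows.

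Under (U) we have $|V_j|\le A(L/\theta)^d2^{-dj}$. In particular, the last term of $\Lambda_\ell$ satisfies
\begin{equation}\label{eq:root}
2K|V_J|\ln\Bigl(3+\frac1{K\theta}\Bigr)\lesssim KL^d(K\theta)^{-d}=K^{1-d}(L/\theta)^d .
\end{equation}
Writing $i=j-j_*$, the sum in $\Lambda_0$ is at most a constant times
\[
K^{1-d/p}(L/\theta)^d\sum_{j\ge0}2^{-di}\min\{1,2^{pi}\}(1+|i|)^{2p+1}.
\]
This series is $O(1)$ when $p>d$, and $O((\ln K)^{2p+2})$ when $p=d$. Part (b) follows.
\end{proof}

\subsection{The sharp agnostic rate}\label{sec:sharp}

Now let $p<d$. We stop the forest at a coarser level $\ell$, which makes the profiles cheap. A profile then no longer dominates $h$, which may have spikes inside the cells. We first bound their total height. Put $t=2^\ell$.

\begin{lemma}\label{lem:spike}
Assume {\rm(U)} and $p<d$. Let $h\in\cH$, and let $B$ be the closed ball of radius $r_\ell$ about a point $v$. Then
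\[
\sum_{y=1}^K\Bigl(\sup_Bh_y-h_y(v)-2\theta\Bigr)_+\lesssim\theta t^d .
\]
\end{lemma}
\begin{proof}
For $0\le j<\ell$, let $U_j$ be an $r_j$-net of $B$, and let $U_\ell=\{v\}$. For $z\in U_j$ with $j<\ell$, put $\delta(z)=h(z)-h(z')$, where $z'$ is a nearest point of $U_{j+1}$. Then $\|\delta(z)\|_p\le2^{j+1}\theta$.

Let $a_j=1/((j+1)(j+2))$, so that $\sum_ja_j\le1$. Given $x\in B$, move to a nearest point of $U_0$ and then up the nets to $v$. At level $j$, use $|s|\le\theta a_j+|s|^p(\theta a_j)^{1-p}$. This gives
\[
h_y(x)-h_y(v)\le2\theta+\sum_{j<\ell}\sum_{z\in U_j}|\delta_y(z)|^p(\theta a_j)^{1-p}.
\]
The right side does not depend on $x$. By (U), the sum over $y$ of its last term is at most
\[
\theta\sum_{j<\ell}A\,2^{(\ell-j)d}\,2^{(j+1)p}a_j^{1-p}\lesssim\theta t^d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(c)]
Since $d>p\ge1$, Lemma~\ref{lem:code} and \eqref{eq:root} give
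\begin{equation}\label{eq:Lambda}
\Lambda_\ell\lesssim(L/\theta)^d\Bigl(t^{p-d}(1+\ell+j_*)^{2p+1}+K^{1-d}\Bigr).
\end{equation}
If $K$ is below any fixed constant $K_0=K_0(p,d,A)$, the claim follows from \eqref{eq:plain}. So assume that $K\ge K_0$.

Let $t=2^\ell$ be the least power of two with $t^{d-p}\ge(\ln K)^{2p+2}$, and set $\kappa=\theta/t$. Then \eqref{eq:Lambda} gives $\Lambda_\ell\lesssim(L/\theta)^d/\ln K$. Let $C$ be the constant of Lemma~\ref{lem:spike}. As $t$ is polylogarithmic in $K$, we can choose $K_0$ so that
\begin{equation}\label{eq:K0}
2t\le K^{1/4},\qquad Ct^d\le\sqrt K,\qquad 12\ln(1+t)\le\ln(1+K^{1/4}).
\end{equation}
In particular $\ell\le J$.

Let $h$ minimize the risk, and let $g$ and $q$ be given by its profiles from Lemma~\ref{lem:code}. For $v\in V_\ell$, write $\mu_v$ for the probability of its cell; cells with $\mu_v=0$ can be ignored. Put
\[
\eta_y(v)=\P(Y=y\mid v(X)=v),\qquad
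u_y(v)=\Bigl(\sup_{x:\,v(x)=v}h_y(x)-g_y(v)\Bigr)_+ .
\]
By \eqref{eq:sandwich}, the Lipschitz condition and Lemma~\ref{lem:spike},
\begin{equation}\label{eq:u}
g_y(v)\ge\theta,\qquad u_y(v)\le t\theta,\qquad\sum_yu_y(v)\le C\theta t^d .
\end{equation}

\emph{The correction adds little mass.}
By \eqref{eq:u}, $h_y(x)\le2t\,g_y(v(x))$. Also $\E\hat\eta_y(v)\le\eta_y(v)$. Lemma~\ref{lem:opt} now gives
\[
\kappa\sum_{v,y}\mu_v\frac{\E\hat\eta_y(v)}{g_y(v)}
\le\kappa\,\E\frac1{g_Y(v(X))}\le2t\kappa\,\E\frac1{h_Y(X)}\le2K\theta .
\]
Together with \eqref{eq:sandwich}, this shows $\E|q(X)|\le1+8K\theta$. Therefore
\begin{equation}\label{eq:T}
\E\tilde R(q)-R(h)\le8K\theta+\sum_{v,y}T_{v,y},\qquad
T_{v,y}=\mu_v\eta\left[\ln\Bigl(1+\frac ug\Bigr)-\E\ln\Bigl(1+\frac{\kappa\hat\eta}{g^2}\Bigr)\right],
\end{equation}
where $\eta,\hat\eta,u,g$ are evaluated at $(v,y)$. If $u=0$ then $T_{v,y}\le0$. We split the other pairs in two.

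\emph{Pairs with $\eta\le\sqrt K\,g$.}
Here $T_{v,y}\le\mu_v\eta u/g\le\sqrt K\mu_vu$. By \eqref{eq:u} and \eqref{eq:K0}, these terms sum to at most $\sqrt K\,C\theta t^d\le K\theta$.

\emph{Pairs with $\eta>\sqrt K\,g$.}
Let $\nu=n\mu_v\eta$ be the expected count of the pair. By Lemma~\ref{lem:anti} in the appendix, $\hat\eta\ge\eta/2$ with probability at least $\min\{1,\nu\}/12$. On that event,
\[
\kappa\hat\eta/g\ge\theta\sqrt K/(2t)\ge\theta K^{1/4}.
\]
Define $\gamma=\ln(1+K^{1/4})/\ln(1+u/\theta)$. By \eqref{eq:K0} and \eqref{eq:u}, $\gamma\ge12$. The convex function $s\mapsto(1+us)^\gamma$ agrees with $1+\theta K^{1/4}s$ at $s=0$ and at $s=1/\theta$. It therefore lies below that line at $s=1/g$, which means
\[
\ln(1+\theta K^{1/4}/g)\ge\gamma\ln(1+u/g).
\]
It follows that
\[
T_{v,y}\le\frac\nu n\,\ln\Bigl(1+\frac ug\Bigr)\Bigl(1-\frac\gamma{12}\min\{1,\nu\}\Bigr).
\]
The right side is positive only if $\nu<12/\gamma$. Using $g\ge\theta$ and $\ln^2(1+s)\le s$, we get
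\[
T_{v,y}\le\frac{12\ln^2(1+u/\theta)}{n\ln(1+K^{1/4})}\le\frac{48\,u}{\theta\,n\ln K}.
\]
By \eqref{eq:u}, these terms sum to at most $48C|V_\ell|t^d/(n\ln K)\lesssim(L/\theta)^d/(n\ln K)$.

Insert both estimates in \eqref{eq:T} and apply Theorem~\ref{thm:algo}. For some $C'=C'(p,d,A)$,
\[
\E R(\hat h)-R(h)\le9K\theta+C'\,\frac{(L/\theta)^d}{n\ln K}.
\]
Since $9K\theta\le3\eps/4$ and $\theta>\eps/(24K)$, part (c) follows.
\end{proof}

\subsection{The realizable case}

Here a histogram suffices. The only delicate point is to avoid a factor $\ln K$ in its bias.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(d)]
Let $h\in\cH$ be the true conditional law. It is $LK^{1-1/p}$-Lipschitz in $\ell_1$. For $0<\delta\le1$, put $r=\delta/(LK^{1-1/p})$, and partition $\X$ into the nearest-point cells of an $r$-net. Let $\bar h$ be the law of $Y$ given the cell. In a cell with $m$ examples, of which $m_y$ have label $y$, predict $\hat h_y=(m_y+1)/(m+K)$.

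A binomial variable $Z$ with parameters $(m,a)$ satisfies $\E[1/(Z+1)]\le1/((m+1)a)$. Bounding KL by $\chi^2$, we see that in a cell with $m$ examples $\E\,\KL(\bar h\|\hat h)\le(K-1)/(m+1)$. The same binomial inequality, applied to the cell counts, gives
\[
\E R(\hat h)-R(\bar h)\le K\N(r)/n.
\]

Next we bound $R(\bar h)-R(h)$. Fix a cell with center $v_0$. For $j\ge1$, let $v_j(x)$ be the point nearest to $x$ in a $2^{-j}r$-net of the cell, and put $v_0(x)=v_0$. Let $a^j(x)$ be the vector of absolute values of the coordinates of $h(v_j(x))-h(v_{j-1}(x))$. Then $\|a^j(x)\|_1\le3\cdot2^{-j}\delta$. By (U), $a^j$ takes at most $N_j=A^24^{jd}$ values on the cell. Let $\bar a^j$ be the average of its distinct values, so that $a^j(x)\le N_j\bar a^j$ coordinatewise. Put $q=h(v_0)+\sum_j\bar a^j$. Then
\[
|q|\le1+3\delta,\qquad h(x)\le h(v_0)+\sum_ja^j(x)\quad\text{coordinatewise}.
\]

The function $\phi(a,b)=a\max\{0,\ln(a/b)\}$, with $\phi(0,\cdot)=0$, is nondecreasing in $a$ and nonincreasing in $b$. It is convex and homogeneous, hence subadditive. So for every $x$ in the cell,
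\[
\KL\bigl(h(x)\,\big\|\,q/|q|\bigr)\le\ln|q|+\sum_y\phi(h_y(x),q_y)
\le3\delta+\sum_{j\ge1}\|a^j(x)\|_1\ln N_j\lesssim\delta .
\]
Among predictors that are constant on cells, $\bar h$ has the least risk. Hence $R(\bar h)-R(h)\lesssim\delta$. Take $\delta$ to be a small multiple of $\eps$ and use $\N(r)\le Ar^{-d}$.
\end{proof}

\subsection{Continuous responses}

With a continuous response, the effective number of labels grows as the accuracy improves. The gap in $K$ then becomes a gap in the rate.

Fix $0<\beta\le1$. Let $\F$ be the class of conditional densities $f(z\mid x)$ on $[0,1]$ with
\[
\int_0^1|f(z\mid x)-f(z\mid x')|\,dz\le\rho(x,x'),\qquad
|f(z\mid x)-f(z'\mid x)|\le16|z-z'|^\beta .
\]
The risk is $\E[-\ln f(Z\mid X)]$, and a learner may output any bounded conditional density.

\begin{corollary}\label{cor:cont}
Let $\X$ be $d$-regular with $d>1$. As $n\to\infty$, the minimax expected excess risk with respect to $\F$ has order
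\[
n^{-\frac1{1+d+1/\beta}}\quad\text{over realizable distributions},\qquad
(n\ln n)^{-\frac1{1+d+d/\beta}}\quad\text{over all distributions}.
\]
\end{corollary}

The proof is in Appendix~\ref{app:cont}. For example, with $d=3$ and $\beta=1$ the two rates are $n^{-1/5}$ and $(n\ln n)^{-1/7}$.

\appendix

\section{Deferred proofs}

\subsection{Proof of Lemma~\ref{lem:code}}\label{app:code}

At a root $v$, let $m_y(v)$ be an integer nearest to $h_y(v)/\theta$. For $v\in V_j$ with parent $v'$, put $s_y=|h_y(v)-h_y(v')|/\theta$, so that $\|s\|_p\le2^{j+1}$. If $s_y\le\omega_j$, copy the parent's value. Otherwise round $h_y(v)/\theta$ afresh. At every node,
\[
|m_y(v)-h_y(v)/\theta|\le\tfrac12+\sum_j\omega_j\le\tfrac32,
\]
which gives \eqref{eq:sandwich}.

We now bound the contribution of each node to $\sum_y\ln(1/\pi(m_y))$. At a root, $\sum_ym_y(v)\le1/\theta+K/2$. By concavity, its contribution is at most
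\[
2\sum_y\ln(m_y(v)+2)\le2K\ln\bigl(3+1/(K\theta)\bigr).
\]

At $v\in V_j$ with $j<J$, the zero increments contribute at most $-K\ln(1-k_j/(2K))\le k_j$. At most $k_j$ labels are rounded afresh. The increment of such a label is at most $s_y+2$ in absolute value. If it is nonzero, it contributes at most $\ln(4K/k_j)+2\ln(3+s_y)$.

Put $a=2^{j+1}k_j^{-1/p}=\max\{\omega_j,2^{j+1-j_*}\}$. We have $\ln(3+s_y)\le\ln(3+a)+(s_y/a)^p$ and $\sum_y(s_y/a)^p\le k_j$. So the node contributes at most
\[
k_j\bigl(3+\ln(4K/k_j)+2\ln(3+a)\bigr).
\]
Finally,
\[
\min\{K,2^{pj}\}\le k_j\le8^p(1+|j-j_*|)^{2p}\min\{K,2^{pj}\}.
\]
Thus both logarithms are at most a constant, depending on $p$, times $1+|j-j_*|$, and the lemma follows.\qed

\subsection{Proof of Theorem~\ref{thm:erm}}\label{app:erm}

If $(K-1)\tau>\eps$, let $Y=K$ almost surely. Every member of $\cH_\tau$ then has excess risk at least $(K-1)\tau>\eps$. So assume $(K-1)\tau\le\eps$.

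Put $w=8\eps$, $s=w/(K-1)$ and $N=\lceil50nw\rceil$. Since $200s\le2000\eps/K$, the assumption on $n$ provides $N$ points that are $(200s/L)$-separated. Let $X$ have the uniform law $\mu$ on them. Independently of $X$, give each label $y<K$ probability $s$. This distribution is realizable.

Let $\hat h$ be an empirical risk minimizer, and write $\hat h_{(i)}=\hat h_{Y_i}(X_i)>0$. Since $\cH_\tau$ is convex,
\begin{equation}\label{eq:foc}
\sum_{i=1}^n\frac{h_{Y_i}(X_i)}{\hat h_{(i)}}\le n\qquad\text{for all }h\in\cH_\tau .
\end{equation}
Let $I=\{i:Y_i<K\}$. Let $I'\subseteq I$ contain the first index of $I$ at each point where there is one. Counting colliding pairs gives $\E|I\setminus I'|\le(nw)^2/(2N)\le nw/100$. We apply \eqref{eq:foc} twice.

\emph{The minimizer is large on the observed rare labels.}
Start from the distribution with mass $\tau$ on each $y<K$. For $i\in I'$, move mass $50s\le w$ from label $K$ to label $Y_i$ at the point $X_i$. Lemma~\ref{lem:bump} extends this to some $h\in\cH_\tau$ with $h_K\ge1-2w$. Each $i\notin I$ contributes at least $1-2w$ to \eqref{eq:foc}, so
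\begin{equation}\label{eq:spikes}
\sum_{i\in I'}\frac{50s}{\hat h_{(i)}}\le|I|+2nw .
\end{equation}

\emph{It is therefore too small on most other rare labels.}
Let $D(x)=\sum_{y<K}\min\{\hat h_y(x)-\tau,s\}$, which lies in $[0,w]$. Define $h_y=\max\{\tau,\hat h_y-s\}$ for $y<K$, and $h_K=\hat h_K+D$. For $a,a'\in\Delta_K$,
\[
\|a-a'\|_1=2\max\Bigl\{\sum_{y<K}(a_y-a'_y)_+,\ \sum_{y<K}(a'_y-a_y)_+\Bigr\}.
\]
A nondecreasing $1$-Lipschitz map applied to the coordinates $y<K$ increases neither sum. So $h\in\cH_\tau$, and \eqref{eq:foc} gives
\[
\sum_{i\notin I}D(X_i)\le\sum_{i\in I}\min\{1,s/\hat h_{(i)}\}\le|I\setminus I'|+\sum_{i\in I'}\frac s{\hat h_{(i)}} .
\]
By \eqref{eq:spikes}, the right side has expectation at most $0.07nw$. Also $\E\sum_{i\in I}D(X_i)\le nw^2$. The expected total variation distance between $\mu$ and the empirical law of $X$ is at most $\frac12\sqrt{(N-1)/n}\le\frac12\sqrt{50w}$. Hence
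\[
\E\int D\,d\mu\le w\Bigl(0.07+w+\tfrac12\sqrt{50w}\Bigr)\le w/8 .
\]

Let $a_y(x)=\min\{1,\hat h_y(x)/s\}$. Its average over the sample, over $x\sim\mu$ and over $y<K$ is at most $((K-1)\tau+w/8)/w\le1/4$. The function $\psi(a)=a-1-\ln a$ is nonnegative and convex, and it decreases on $(0,1]$. If $\eta$ is the law of $Y$, the excess risk equals $\int\sum_y\eta_y\psi(\hat h_y/\eta_y)\,d\mu$, which is at least $\int\sum_{y<K}s\,\psi(a_y)\,d\mu$. By Jensen's inequality, its expectation is at least $w\psi(1/4)>\eps$.\qed

\subsection{Proof of Corollary~\ref{cor:cont}}\label{app:cont}

We use $\cH$ with $p=L=1$. It suffices to show that, for small $\eps$, the two sample complexities have orders $\eps^{-(1+d+1/\beta)}$ and $\eps^{-(1+d+d/\beta)}/\ln(1/\eps)$.

\emph{Upper bounds.}
Split $[0,1]$ into $K=\lceil\eps^{-1/\beta}\rceil$ equal bins, and let $Y$ be the bin of $Z$. Learn $\hat h$ from the binned sample, and output the density equal to $K\hat h_y(x)$ on bin $y$. Its risk is $R(\hat h)-\ln K$.

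For $f\in\F$, the bin probabilities form some $h\in\cH$. In particular, binning preserves realizability. On bin $y$,
\[
f(z\mid x)\le Kh_y(x)+16\eps=K(1+16\eps)h'_y(x),\qquad\text{where } h'_y=\frac{h_y+16\eps/K}{1+16\eps}.
\]
Since $h'\in\cH$, the risk of $f$ is at least $\inf_\cH R-\ln K-16\eps$. So our excess risk is at most that of $\hat h$ plus $16\eps$. Apply Theorem~\ref{thm:upper}(c) and (d).

\emph{Lower bounds.}
Let $K=\lfloor(16\eps)^{-1/\beta}\rfloor$. Let $\varphi_K$ be the symmetric triangular density on $[1/2,1]$. Let $\varphi_1,\dots,\varphi_{K-1}$ be the symmetric triangular densities on $K-1$ equal subintervals of $[0,1/2]$. The $\beta$-H\"older constant is at most $16$ for $\varphi_K$, and at most $16K^{1+\beta}$ for the others.

Take the instance of Section~\ref{sec:instance}, with equality in \eqref{eq:sep} and $N=\N(r)$. Use $(k,G)=(1,K-1)$ in the agnostic case and $(k,G)=(\lfloor(K-1)/2\rfloor,2)$ in the realizable case. Given $(X,Y)$, draw $Z$ from $\varphi_Y$, and put $f^\sharp=\sum_yh^\sharp_y\varphi_y$.

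For $y<K$ we have $h^\sharp_y\le2b/G\le16\eps/K$. So every summand of $f^\sharp$ has H\"older constant at most $16$. The summands are nonnegative and are positive on disjoint sets, so their sum is their maximum and has the same property. The map $h\mapsto\sum_yh_y\varphi_y$ is an isometry from $\ell_1$ into $L^1$. Hence $f^\sharp\in\F$, and when $G=2$ it is the true conditional density.

Given a density estimate $\hat f$, let $\hat h_y(x)$ be its mass on the interval of $\varphi_y$. By Jensen's inequality, the risk of $\hat f$ is at least $R(\hat h)-\E\ln\varphi_Y(Z)$. The risk of $f^\sharp$ equals $R(h^\sharp)-\E\ln\varphi_Y(Z)$. The responses can be simulated from the labels, so Lemma~\ref{lem:hard}(a) applies to $\hat h$. By (L), excess risk $\eps$ requires $n\gtrsim K^d/(\eps^{d+1}\ln K)$ in the agnostic case and $n\gtrsim K/\eps^{d+1}$ in the realizable case.\qed

\section{An anti-concentration lemma}

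\begin{lemma}\label{lem:anti}
Suppose a cell has probability $\mu>0$, and a label has conditional probability $\eta>0$ in it. Let $\hat\eta$ be the relative frequency of the label in the cell among $n$ iid examples, with $\hat\eta=0$ if the cell is empty. With $\nu=n\mu\eta$,
\[
\P(\hat\eta\ge\eta/2)\ge\min\{1,\nu\}/12 .
\]
\end{lemma}
\begin{proof}
Let $m$ be the number of examples in the cell, and put $a=m\eta$. Given $m$, the count of the label has mean $a$ and second moment at most $a+a^2$. The Paley--Zygmund inequality gives $\P(\hat\eta\ge\eta/2\mid m)\ge a/(4(1+a))$, which also holds for $m=0$.

We have $\E a=\nu$ and $\E a^2\le\nu+\nu^2$. By the Cauchy--Schwarz inequality,
\[
\E\frac a{1+a}\ge\frac{(\E a)^2}{\E[a(1+a)]}\ge\frac\nu{2+\nu}\ge\frac{\min\{1,\nu\}}3.\qedhere
\]
\end{proof}

\end{document}
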